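\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Test}{\mathcal{T}}
\newcommand{\Pairs}{\mathcal{S}}
\newcommand{\Proj}{\operatorname{P}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{An elementary proof of strong duality for\\ regularized Wasserstein gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Frogner and Poggio's duality theorem for the regularized Wasserstein gradient step. The original argument calls on Fenchel duality, Lagrange duality and the KKT conditions, all in infinite dimensions. Ours uses a pointwise inequality, the derivative of a quadratic polynomial, and Fatou's lemma. It gives the existence of a minimizer, the equality of the primal and dual values, and the formula recovering the minimizer, on a domain that need not be compact. Two details of the printed statement are false: a factor of two, and the unconditional claim that the dual supremum is attained. We show that both must be corrected, and prove attainment under explicit additional conditions.
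\end{abstract}

\section{Introduction}

The density of a diffusion can be advanced in time by solving an optimization problem. In the scheme of Jordan, Kinderlehrer and Otto \cite{jko}, each step minimizes a free energy plus the squared Wasserstein distance to the current density. Frogner and Poggio \cite{fp} turned this into an inference method that needs no grid. They regularize the distance, replace the step by an unconstrained maximization over two functions, and approximate that problem by sampling. The method rests on their strong duality theorem \cite[Proposition 1]{fp}, which is our subject.

Their proof dualizes twice, once for the free energy and once for the transport constraints, and then eliminates a multiplier by a case analysis of the KKT conditions. The hypotheses that would guarantee these multipliers are not checked, and the multipliers can fail to exist. Rigorous proofs of related results rely on an abstract duality theorem or on compactness in a space of functions.

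Here we prove the theorem without either. We drop the marginal constraints and charge a quadratic penalty for the errors in $n$ of their moments. Call the resulting value $v_n$. The moment errors, multiplied by $2n$, are the coefficients of a dual pair whose value is at least $v_n$. As $n$ grows, strict convexity forces the nearly optimal plans to converge, and Fatou's lemma shows that the limit has the right marginals and costs at most $\lim v_n$. Writing $P$ and $D$ for the primal and dual objectives, we obtain
\begin{equation}
\label{eq:chain}
P(\mu_\ast) \;\le\; \lim_n v_n \;\le\; \sup D \;\le\; \inf P ,
\end{equation}
which gives both the minimizer $\mu_\ast$ and the absence of a gap.

Section 2 fixes notation and credits the ideas we borrow. Section 3 states the theorem and compares it with the printed version. Section 4 treats dual attainment, and Section 5 discusses the scope of the argument. Proofs are in the appendices; Appendix A alone proves the main result.

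\section{Background and related work}

\subsection{Notation}

The domain $\X$ is a second countable manifold with distance $d$ and a Radon reference measure, and $c = d^2$. Integrals are taken against the reference measure or its square, and absolutely continuous measures are identified with their densities. The set $\Prob(\X)$ of probability measures carries the topology of weak convergence. We write $\Proj_1\pi$ and $\Proj_2\pi$ for the marginals of $\pi$, $\ip{g}{\mu} = \int g\mu$, and $(g \oplus h)(x,y) = g(x) + h(y)$. The space $C_c(\X)$ consists of the continuous functions with compact support.

\subsection{Duality for regularized transport}

{\bf Abstract duality.} The shortest arguments we know quote a duality theorem. Lorenz and Mahler \cite[Theorem 3.1]{lm} treat superlinear regularizers on compact domains, with both marginals fixed. They combine Fenchel duality between measures and continuous functions with the pointwise conjugation of integral functionals, due to Rockafellar \cite{rock}. Chizat, Peyr\'e, Schmitzer and Vialard \cite{cpsv} allow convex functionals of the marginals, for the entropy regularizer.

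{\bf Construction of potentials.} One can also solve the dual first. Di Marino and Gerolin \cite{dg} do this by a priori bounds and weak compactness, for bounded costs and with the product of the marginals as reference measure. For the quadratic regularizer, Lorenz, Manns and Meyer \cite{lmm} obtain $L^2$ potentials when both marginals are bounded below, passing through measure-valued potentials; see also Nutz \cite{nutzq}. Our lower bound on $\nu$ in Section 4 follows theirs, and our use of uniform boundedness there follows Attouch and Brezis \cite{ab}.

{\bf Penalties and minimizing sequences.} Reading multipliers off a quadratic penalty is classical \cite{mcshane}. Korman, McCann and Seis \cite{kms} prove duality for capacity constrained transport in this way, and their method is the closest to ours. The convergence of minimizing sequences by comparison with midpoints is Csisz\'ar's argument for entropy \cite{csiszar}; Csisz\'ar and Mat\'u\v{s} \cite{cm} establish convergence in measure for general strictly convex integrands. Replacing marginal constraints by a growing list of moments is familiar from the Schr\"odinger problem \cite{fg,nutzl}. We combine these three ideas. A scaling argument in Fatou's lemma then takes the place of tightness and uniform integrability.

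\section{Smoothed dual formulation}

\subsection{The primal and dual problems}

Fix $\gamma, \tau > 0$, a measure $\nu \in \Prob(\X)$ and a convex free energy $f : \Prob(\X) \to [0,+\infty]$. Let $\bar R : \reals \to (-\infty,+\infty]$ be a Legendre function. In particular, it is lower semicontinuous, strictly convex on its domain, and differentiable in the interior of its domain. The examples in \cite{fp} are the entropy $u(\log u - 1)$ and the quadratic $u^2$. Put
\[
\ell(u) = c\,u + \gamma \bar R(u), \qquad E(\pi) = \int_{\X\times\X} \ell(\pi),
\]
where $\ell$ depends on $(x,y)$ through $c$, and $E(\pi) = +\infty$ if $\pi$ has no density. The primal objective is
\begin{equation}
\label{eq:primal}
P(\mu) = \Wass_\gamma^2(\mu,\nu) + \tau f(\mu), \qquad
\Wass_\gamma^2(\mu,\nu) = \inf\{E(\pi) : \pi \ge 0,\ \Proj_1\pi = \mu,\ \Proj_2\pi = \nu\}.
\end{equation}
For $g,h \in L^2(\X)$, the dual objective is
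\begin{equation}
\label{eq:dual}
D(g,h) = -\tau f^\ast\Big({-\frac{g}{\tau}}\Big) + \ip{h}{\nu} - \int \Psi_{g,h}, \qquad
\Psi_{g,h} = \gamma \bar R^\ast\Big(\max\Big\{\frac{g\oplus h - c}{\gamma},\, \bar R'(0)\Big\}\Big).
\end{equation}
We set $\bar R'(0) = -\infty$ if $0$ is not interior to $\dom \bar R$, and $D(g,h) = -\infty$ if $\Psi_{g,h}$ is not integrable. The conjugate of the free energy is
\begin{equation}
\label{eq:conj}
f^\ast(z) = \sup_{\mu \in \M}\ \ip{z}{\mu} - f(\mu),
\end{equation}
omitting any $\mu$ for which the integral has the form $\infty - \infty$. Here $\M$ is the set of probability densities on which $f$ is finite. It may be replaced by any convex subset that contains $\{P < \infty\}$. For instance, with the quadratic regularizer on a compact domain, one may keep only the densities in $L^2$.

By $\nabla f^\ast(z)$ we mean the maximizer in \eqref{eq:conj}, when there is exactly one. A maximizer is a subgradient of $f^\ast$, so this is the usual gradient whenever that exists.\footnote{The proof in \cite{fp} also arrives at $\nabla f^\ast$ as a subgradient. Differentiability on $L^2$ cannot be demanded: if $f$ is bounded, then $f^\ast(z) = +\infty$ for every $z$ that is essentially unbounded above.}

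\subsection{Strong duality}

Frogner and Poggio introduce $P$ and $D$ as real-valued functions. We keep only the following part of that finiteness.
\begin{itemize}
\item[{\bf A1}] $\nu \in L^2(\X)$, and $P$ is finite somewhere.
\item[{\bf A2}] $\Psi_{g,h}$ is integrable for all $g,h \in C_c(\X)$.
\end{itemize}
On a compact domain, {\bf A2} holds for every superlinear $\bar R$. For the quadratic regularizer it holds on every complete Riemannian manifold, including Euclidean space, because $\Psi_{g,h}$ is then continuous with compact support.

\begin{proposition}[Strong duality]
\label{prop:duality}
Let $f : \Prob(\X) \to [0,+\infty]$ be convex and lower semicontinuous, and assume {\bf A1} and {\bf A2}. Then $P$ has a minimizer, and
\begin{equation}
\label{eq:duality}
\min_{\mu \in \Prob(\X)} P(\mu) = \sup_{g,h \in L^2(\X)} D(g,h).
\end{equation}
If $f$ is strictly convex and $(g_\ast,h_\ast)$ maximizes $D$, then $\nabla f^\ast(-g_\ast/\tau)$ exists and minimizes $P$.
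\end{proposition}

The proof shows that $g,h \in C_c(\X)$ already give the supremum. We allow $f$ to be infinite, as the free energy of a diffusion is on singular measures. Lower semicontinuity in total variation would also suffice for Proposition \ref{prop:duality}; see the remark ending Appendix A.

\subsection{Comparison with the printed statement}

Proposition \ref{prop:duality} makes two corrections to the statement in \cite{fp}. Both are forced.

{\bf The factor of two.} The printed primal has $2\tau f$, while the printed dual has $\tau$. Adding $1$ to $f$ would then raise one side of \eqref{eq:duality} by $2\tau$ and the other by $\tau$. We use $\tau$ on both sides, as the proof in \cite{fp} does. For the other normalization, substitute $2\tau$ throughout.

{\bf The dual maximum.} The printed statement has a maximum in \eqref{eq:duality}. It need not exist, even for the entropy regularizer on the circle with $f = 0$ and bounded $\nu$ (Appendix C). That appendix also shows that {\bf A2} cannot be omitted.

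\section{Properties}

\subsection{Attainment}

The dual maximum does exist under the following conditions.
\begin{itemize}
\item[{\bf A3}] $\X$ is compact, and $\bar R(u) \le C(1+u^2)$ for some $C$ and all $u \ge 0$.
\item[{\bf A4}] $\nu \ge \delta$ for some $\delta > 0$.
\item[{\bf A5}] $\M$ contains all probability densities in $L^2$, and these give the supremum in \eqref{eq:conj}.
\end{itemize}

\begin{proposition}[Dual attainment]
\label{prop:attain}
In the setting of Proposition \ref{prop:duality}, assume also {\bf A3}--{\bf A5}. Then the supremum in \eqref{eq:duality} is attained.
\end{proposition}

Both regularizers of \cite{fp} meet the growth bound. Assumption {\bf A5} is automatic if $f$ is finite-valued and $\M$ is taken to be the densities in $L^2$.

\subsection{Advection-diffusion}

Let $\X$ be compact, let $w$ be continuous, and take $f(\mu) = \ip{w}{\mu} + \beta^{-1}\ip{\log\mu - 1}{\mu}$ with $\beta > 0$. This is strictly convex, lower semicontinuous, and nonnegative after adding a constant. It satisfies {\bf A5}: restrict $\mu$ to $\{\mu \le j\}$, renormalize, and let $j \to \infty$. So for either regularizer, and any $\nu \in L^2$ bounded away from zero, both extrema in \eqref{eq:duality} are attained.

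Gibbs' variational formula gives $f^\ast(z) = \beta^{-1}(1 + \log Z)$, with $Z = \int e^{\beta(z-w)}$. The algorithm in \cite{fp} uses $\beta^{-1}Z$ instead, and this is harmless. Indeed, $1 + \log Z \le Z$ with equality only at $Z = 1$, and any finite $Z$ can be brought to $1$ by a constant shift $(g+a, h-a)$, which preserves $D$. Thus the two objectives have the same supremum. A maximizer of the second has $Z = 1$, and yields $\mu_\ast = e^{-\beta(g_\ast/\tau + w)}$.

\section{Discussion}

The proof of Proposition \ref{prop:duality} uses no separation, minimax or multiplier theorem, and no weak compactness. It does not assume duality for $\Wass_\gamma^2$, or even its lower semicontinuity. Beyond routine facts about test functions, it needs only Fatou's lemma and Riesz's lemma that a sequence which is Cauchy in measure has an almost everywhere convergent subsequence.

There are two limitations. Some condition is needed for dual attainment, but we do not claim that {\bf A3}--{\bf A5} are the weakest possible. We also do not treat regularizers of at most linear growth. For these the dual is not real-valued, and the minimum that defines $\Wass_\gamma^2$ in \cite{fp} may not exist among densities (Appendix C).

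\appendix

\section{Duality}

\begin{proof}[Proof of Proposition \ref{prop:duality}]
We prove the three inequalities in \eqref{eq:chain}, from right to left.

\medskip\noindent
{\bf Step 1: $\sup D \le \inf P$.}
Let $\psi(s) = \sup_{u \ge 0}\,[su - \bar R(u)]$. If $s \ge \bar R'(0)$, allowing negative $u$ does not raise this supremum. If $s \le \bar R'(0)$, it is reached at $u = 0$ and so does not depend on $s$. Hence $\psi(s) = \bar R^\ast(\max\{s, \bar R'(0)\})$, and we have Young's inequality
\begin{equation}
\label{eq:young}
(g \oplus h)\,u \le \ell(u) + \Psi_{g,h} \qquad (u \ge 0).
\end{equation}
Taking $g = h = 0$ shows that $E$ is well defined and bounded below on all measurable $\pi \ge 0$.

Let $\pi$ have marginals $\mu$ and $\nu$, with $E(\pi)$ and $f(\mu)$ finite, and suppose $D(g,h) > -\infty$. As $h\nu$ is integrable, \eqref{eq:young} shows that $g^+\mu$ is integrable. So is $g^-\mu$, since otherwise $f^\ast(-g/\tau) = +\infty$. Now \eqref{eq:young} and \eqref{eq:conj} give
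\begin{equation}
\label{eq:weak}
\ip{h}{\nu} - \int \Psi_{g,h} \le E(\pi) - \ip{g}{\mu}, \qquad
-\tau f^\ast(-g/\tau) \le \tau f(\mu) + \ip{g}{\mu}.
\end{equation}
Their sum is $D(g,h) \le E(\pi) + \tau f(\mu)$.

\medskip\noindent
{\bf Step 2: $v_n \le \sup D$.}
Let $\Pairs$ be the convex set of pairs $\zeta = (\pi,\mu)$ with $\pi \ge 0$, $E(\pi) < \infty$ and $\mu \in \M$. No condition is placed on the mass or marginals of $\pi$. For $g,h \in C_c(\X)$ put
\[
J(\zeta) = E(\pi) + \tau f(\mu), \qquad
r(\zeta; g,h) = \ip{g}{\mu} + \ip{h}{\nu} - \int (g\oplus h)\,\pi .
\]
The last integral converges absolutely, by \eqref{eq:young} for $\pm(g,h)$. We claim that
\begin{equation}
\label{eq:lagr}
D(g,h) = \inf_{\zeta \in \Pairs}\ \big[J(\zeta) + r(\zeta; g,h)\big].
\end{equation}
The infimum over $\mu$ is \eqref{eq:conj}. For the infimum over $\pi$, we need a function of finite cost that gives equality in \eqref{eq:young}. By {\bf A2} the nondecreasing function $\psi$ is finite everywhere, so $\bar R(u)/u \to \infty$ as $u \to \infty$. The supremum defining $\psi(s)$ is therefore reached at a single point, which is nondecreasing, hence measurable, in $s$. This gives a function $\pi$ with equality in \eqref{eq:young}. Applying \eqref{eq:young} for $(2g,2h)$ to it yields $\ell(\pi) \le \Psi_{2g,2h} - 2\Psi_{g,h}$, so its cost is finite, and \eqref{eq:lagr} follows.

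Exhaust $\X$ by compact sets $K_j$, each in the interior of the next. Let $\Test \subset C_c(\X)$ be countable and contain, for each $j$, a uniformly dense subset of the continuous functions supported in $K_j$. Integrals of functions in $\Test$ determine a Radon measure, and determine weak convergence in $\Prob(\X)$. List the pairs $(e,0)$ and $(0,e)$, for $e \in \Test$, as $(g_k,h_k)_{k \ge 1}$. Write $r_k(\zeta) = r(\zeta; g_k,h_k)$, which is affine in $\zeta$, and define
\[
J_n = J + n \sum_{k \le n} r_k^2, \qquad v_n = \inf_{\Pairs} J_n .
\]
All the $r_k$ vanish when $\pi$ has marginals $\mu$ and $\nu$. So $v_n$ increases to a finite limit $v \le \inf P$.

Fix $n$ and let $\mathbf{r} = (r_1,\dots,r_n)$. Since $J$ is bounded below, $J_n$ has a minimizing sequence along which $\mathbf{r}$ tends to some $\lambda \in \reals^n$. Then $J$ tends to $v_n - n|\lambda|^2$. Mix this sequence with any $\zeta \in \Pairs$, giving $\zeta$ weight $s \in [0,1]$. Convexity yields, in the limit,
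\[
v_n \le (1-s)\big(v_n - n|\lambda|^2\big) + sJ(\zeta) + n\,\big|(1-s)\lambda + s\,\mathbf{r}(\zeta)\big|^2 .
\]
Equality holds at $s = 0$, so the right side has nonnegative derivative there:
\[
J(\zeta) + 2n\,\lambda\cdot\mathbf{r}(\zeta) \ge v_n + n|\lambda|^2 .
\]
By \eqref{eq:lagr}, the pair $(g,h) = 2n\sum_{k \le n}\lambda_k\,(g_k,h_k)$ has $D(g,h) \ge v_n$.

\medskip\noindent
{\bf Step 3: $P(\mu_\ast) \le v$ for some $\mu_\ast$.}
Choose $\zeta_n = (\pi_n,\mu_n)$ with $J_n(\zeta_n) \le v + 1/n$. Then $E(\pi_n) \le v + 1/n$, and $r_k(\zeta_n) \to 0$ for each $k$. For $a,b \in \dom\bar R$, let $\Delta(a,b) = \frac12 \bar R(a) + \frac12 \bar R(b) - \bar R(\frac{a+b}{2})$. If $m \ge n$, then $J_n(\zeta_m) \le v + 1/n$ too, while $J_n \ge v_n$ at the midpoint of $\zeta_n$ and $\zeta_m$. Therefore
\[
\gamma\int \Delta(\pi_n,\pi_m) \le v - v_n + 1/n \longrightarrow 0 .
\]
By strict convexity, $\Delta(a,b)$ is positive for $a < b$ and grows when $[a,b]$ is enlarged. If $\arctan b - \arctan a \ge \varepsilon$, then $[a,b]$ contains two consecutive points of the finite grid $\tan(i\varepsilon/2)$, $|i|\varepsilon/2 < \arctan\infty$. So $\Delta(a,b)$ is at least a positive constant depending only on $\varepsilon$ and $\bar R$. It follows that $\arctan\pi_n$ is Cauchy in measure. We pass to a subsequence along which $\pi_n \to \pi_\ast \in [0,\infty]$ almost everywhere.

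Now apply Fatou's lemma to the nonnegative functions $\ell(\pi_n) + \Psi_{g,h} - (g\oplus h)\pi_n$. With $g = h = 0$, it shows that $\pi_\ast$ is finite almost everywhere and that $E(\pi_\ast) \le \liminf E(\pi_n)$. With general $g,h \in C_c(\X)$, it then gives
\[
\limsup_n \int (g\oplus h)(\pi_n - \pi_\ast) \le v - E(\pi_\ast).
\]
The right side does not change when $(g,h)$ is multiplied by a real number of either sign. Hence these integrals tend to zero, and $r_k(\pi_\ast,\mu_n) \to 0$ for each $k$.

For the pairs $(0,e)$, this says that $\Proj_2\pi_\ast = \nu$. Thus $\mu_\ast = \Proj_1\pi_\ast$ is a probability density. For the pairs $(e,0)$, it says that $\mu_n \to \mu_\ast$ weakly. As $f$ is lower semicontinuous,
\[
P(\mu_\ast) \le E(\pi_\ast) + \tau f(\mu_\ast) \le \liminf_n J(\zeta_n) \le v .
\]
This completes \eqref{eq:chain} and proves \eqref{eq:duality}.

\medskip\noindent
{\bf Recovery.}
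If $(g_\ast,h_\ast)$ maximizes $D$, then $D(g_\ast,h_\ast) = E(\pi_\ast) + \tau f(\mu_\ast)$, so both inequalities in \eqref{eq:weak} are equalities. The second says that $\mu_\ast$ attains the finite supremum \eqref{eq:conj} at $z = -g_\ast/\tau$. If $f$ is strictly convex, there is no other maximizer, because the midpoint of two would do better.
\end{proof}

\noindent
{\bf Remark on other topologies.} Suppose $f$ is lower semicontinuous only in total variation. Restrict it to densities and extend it by $+\infty$ to the separable space $L^1$. By the Hahn--Banach theorem, it is a countable supremum of functions $\ip{z}{\mu} + a$ with $z$ bounded. We may take each $z$ to have compact support, since
\[
\ip{z}{\mu} = \sup_j\ \ip{(z + \|z\|_\infty)1_{K_j}}{\mu} - \|z\|_\infty
\]
for probability densities. Add these functions to $\Test$. Assumption {\bf A2} extends to their span because $\psi$ is monotone. Step 3 still gives $f(\mu_\ast) \le \liminf f(\mu_n)$, so Proposition \ref{prop:duality} holds with the same proof. The same device covers lower semicontinuity in $L^2$, for the quadratic regularizer on a compact domain with $\M \subset L^2$: add the corresponding functions $z \in L^2$ to $\Test$.

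\section{Attainment}

\begin{proof}[Proof of Proposition \ref{prop:attain}]
Adding a constant to $\bar R$ changes $D$ by a constant, so assume $\bar R(0) = 0$. Then $\psi$ is nonnegative, continuous and nondecreasing, and {\bf A3} gives $(s^+)^2 \le C(1 + \psi(s))$. Here and below, $C$ denotes constants independent of $n$. Take a maximizing sequence $(g_n,h_n)$ with $D(g_n,h_n) \ge -C$. By a constant shift $(g_n + a, h_n - a)$, we may assume $\ip{g_n}{\nu} = 0$.

Let $\rho$ and $\mu$ be probability densities in $L^2$. The plan $\rho\otimes\nu$ has finite cost by {\bf A3}, and \eqref{eq:young} and \eqref{eq:conj} give
\[
-C \le E(\rho\otimes\nu) + \tau f(\mu) + \ip{g_n}{\mu - \rho}.
\]
Taking first $\mu = \nu$ and then $\rho = \nu$, we see that the integrals of $g_n$ against any fixed $L^2$ density are bounded. These densities span $L^2$, so $\|g_n\|_2 \le C$ by the uniform boundedness principle.

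Put $\Gamma_n(y) = \int \Psi_{g_n,h_n}(x,y)\,dx \ge 0$. We have
\[
\int \Gamma_n + \delta\|h_n^-\|_1 \le C + \|\nu\|_2\|h_n^+\|_2, \qquad
\|h_n^+\|_2^2 \le C\Big(1 + \int\Gamma_n\Big).
\]
The first inequality follows from $D(g_n,h_n) \ge -C$ on taking $\mu = \nu$ in \eqref{eq:conj}. The second follows by squaring and integrating $h_n^+(y) \le (g_n\oplus h_n - c)^+ + |g_n(x)| + c$. Together they bound $\|h_n^+\|_2$, $\|h_n^-\|_1$ and $\int\Gamma_n$.

Hence there are a constant $A$ and points $y_n$ with $\Gamma_n(y_n) + h_n^-(y_n) \le A$. Let $t = -A - \max c$. Then $t - c(x,y) \le h_n(y_n) - c(x,y_n)$ for all $x$ and $y$, so $\int\Psi_{g_n,t}(x,y)\,dx \le A$ for all $y$. Wherever $h_n(y) < t - A/\delta$, replace $h_n(y)$ by $t$. At such a point $h_n\nu$ rises by at least $A$ and $\Gamma_n$ by at most $A$, so $D$ does not decrease. The modified maximizing sequence is bounded in $L^2\times L^2$.

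Finally, $-D$ is convex and lower semicontinuous in norm. Its first term is a supremum of continuous affine functions by {\bf A5}, its second is continuous, and Fatou's lemma applies to its third. So $-D$ is weakly lower semicontinuous, and the weak limit of a subsequence maximizes $D$.
\end{proof}

\section{Counterexamples}

{\bf The supremum need not be attained.} Take the circle, the entropy regularizer, $f = 0$, and $\nu$ uniform on a half circle. Then {\bf A1} and {\bf A2} hold. If $(g,h)$ maximized $D$, the first inequality in \eqref{eq:weak} would be an equality at $\pi_\ast$, and so would \eqref{eq:young}, almost everywhere. This forces $\pi_\ast = e^{(g\oplus h - c)/\gamma} > 0$ almost everywhere. But $\Proj_2\pi_\ast = \nu$ vanishes on half of the circle.

\medskip\noindent
{\bf Without A2 the gap can be infinite.} Take $\X = \reals$ with Lebesgue measure, the entropy regularizer, $f = 0$, and $\nu$ Gaussian. Then $P(\nu) < \infty$. Gibbs' inequality in $x$, for each $y$, gives
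\[
P \ge \gamma\int\nu(\log\nu - 1) - \gamma\log\int e^{-x^2/\gamma}\,dx > -\infty .
\]
For $g,h \in L^2$, the conditions $|g(x)| \le 1$ and $|h(y)| \le 1$ remove only a finite area from the strip $|x - y| \le 1$. On the rest of the strip $\Psi_{g,h} \ge \gamma e^{-3/\gamma}$, so $D \equiv -\infty$. Duality is restored by letting $h$ range over $-y^2 + L^2$. To see this, run Appendix A with the cost $c + y^2$, which satisfies {\bf A2} and changes $P$ by a constant.

\medskip\noindent
{\bf Without superlinearity an optimal density need not exist.} Take the circle of length one, $\nu$ uniform, $\bar R(u) = e^{-u}$ and $\gamma < 1/16$. Off the diagonal, the unique minimizer of $\ell$ over $u \ge 0$ is $k = (\log(\gamma/c))^+$. Both marginals of $k$ equal $4\sqrt\gamma < 1$. Spreading the missing mass evenly over $\{d \le \varepsilon\}$ gives a coupling of $\nu$ with itself whose cost is at most $E(k) + \varepsilon^2$. Hence $\Wass_\gamma^2(\nu,\nu) = E(k)$. The only function with this cost is $k$, which is not a coupling.

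\end{document}
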